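\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\adist}{\mathrel{\dot\sim}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bbh}{\hat{\boldsymbol{\beta}}}
\newcommand{\bbt}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bpih}{\hat{\boldsymbol{\pi}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bmuh}{\hat{\boldsymbol{\mu}}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bR}{\boldsymbol{R}}
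\newcommand{\bzero}{\boldsymbol{0}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The shrinkage correction is a least squares projection: a simple proof of the null
laws of the Hosmer--Lemeshow test after ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridge penalty displaces the grouped residuals on which the Hosmer--Lemeshow test is
based. \citet{ebrahim2026} found their non-central normal law, and showed that subtracting
an estimate of the displacement brings back the maximum likelihood covariance. We give a
simpler proof of both results. The uncorrected and corrected vectors are, exactly, the
grouped residuals of a ridge fit and of a least squares fit to the same working response.
Both laws can be read from this identity, with no preliminary expansion of the estimator
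and no cancellation between expansions. The proof is for fixed dimension and any penalty
$\lambda=o(n)$. It allows unbounded covariates, groups formed from the fitted
probabilities, and a penalty that depends on the data. It also gives the second-order
remainders explicitly, and we deduce that the remainder in the expansion of the estimator
is negligible if and only if $\lambda=o(n^{3/4})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical risk model built from many correlated measurements is often fitted with a ridge
penalty, and then checked by the test of \citet{hosmer1980}. The two steps interfere. The
penalty pulls the fitted risks towards their average, and the test, which compares
observed with expected events in groups of similar risk, counts that pull as lack of fit.
Prompted by a diagnostic model for glaucoma, \citet{ebrahim2026} reported simulations in
which a correct model is almost always rejected for this reason, and he proposed a
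correction. Our subject is the proof that the correction works.

\subsection{The result and its existing proof}

The main result of \citet{ebrahim2026} has two parts. His Proposition~1 expands the ridge
estimator and gives the non-central normal law of the grouped residual vector $\br$. His
Proposition~2 subtracts a plug-in estimate $\bmuh$ of the non-centrality, and states that
$\br-\bmuh$ has, to first order, the covariance familiar from maximum likelihood.

The second part is derived there from the first. The expansion of the estimator is carried
into a debiased estimator, into $\br$ and into $\bmuh$, and a matrix identity then shows
that the terms containing the penalty cancel.

\subsection{A route through least squares}

The penalty can be removed before any approximation is made. We show that $\br-\bmuh$ is
the grouped residual of an unpenalized weighted least squares fit, and that $\br$ is the
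grouped residual of the corresponding ridge fit. The two propositions become one
calculation in a linear model, and neither is needed for the other. The calculation has a
single remainder, the error of the tangent approximation to the logistic curve. To pass to
the limit we need to know nothing about the estimator except the size of its error.

The tools are old. The working response is that of \citet{nelder1972}, and
\citet{pregibon1981} used its value at convergence to carry linear-model diagnostics over
to logistic regression. \citet{lecessie1992} wrote the ridge estimate, to first order, as
a linear shrinkage of the unpenalized one. Making a statistic insensitive to an estimator
by projecting out the score is the $C(\alpha)$ method of \citet{neyman1959}. It was
developed for specification tests by \citet{wooldridge1990}, and an approximate version is
used after the lasso by \citet{jankova2020}. Closest of all, \citet{ebrahim2026} observes
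after his proof that the penalized score equation makes his debiased estimator a one-step
estimator. Our contribution is to see that the same equation makes his whole correction a
projection of this kind, and to base the proof on that fact.

Section~\ref{sec:laws} states the two laws and Section~\ref{sec:proof} proves them.
Section~\ref{sec:range} finds the penalties for which the remainder can be ignored, and
Section~\ref{sec:disc} records what the argument leaves untouched.

\section{The uncorrected and corrected null distributions}\label{sec:laws}

\subsection{Notation}

Let $X$ be the $n\times(p+1)$ design matrix, with rows $\bx_i^{\top}$ whose first entry is
one, and let $\sigma(t)=(1+e^{-t})^{-1}$. The true coefficient is $\bb$, the true
probabilities are $\pi_i=\sigma(\bx_i^{\top}\bb)$, and the errors are $\be=\by-\bpi$. With
$\ell$ the logistic log-likelihood, $\bbh$ maximizes
\[
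  \ell_K(\vb)=\ell(\vb)-\tfrac12\vb^{\top}K\vb ,
\]
where $K$ is symmetric and $K\succeq0$. Ridge regression has $K=\lambda D$ with
$D=\diag(0,1,\dots,1)$. Put $\bd=\bbh-\bb$ and $\hat\pi_i=\sigma(\bx_i^{\top}\bbh)$.

Let $\hat H$ be the empirical distribution function of the values $\bx_i^{\top}\bbh$.
Record $i$ belongs to the $g$th of $G$ equal-frequency groups when
$(g-1)/G<\hat H(\bx_i^{\top}\bbh)\le g/G$, and $C$ is the $G\times n$ matrix of group
indicators. Following \citet{ebrahim2026}, define
\begin{gather*}
  W=\diag\{\hat\pi_i(1-\hat\pi_i)\},\qquad F=X^{\top}WX,\qquad M=F+K,\qquad
  V=CWC^{\top},\\
  \br=V^{-1/2}C(\by-\bpih),\qquad U=V^{-1/2}CWX,\\
  \bbt=\bbh+F^{-1}K\bbh,\qquad \bmuh=UM^{-1}K\bbt,\\
  A=V^{-1/2}C-UM^{-1}X^{\top},\qquad A^{*}=V^{-1/2}C-UF^{-1}X^{\top}.
\end{gather*}
These quantities are random. We write
$\boldsymbol{\xi}\adist\mathcal N(\boldsymbol{m},\Omega)$ when $\Omega$ converges in
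probability to a constant matrix and $\boldsymbol{\xi}-\boldsymbol{m}$ converges in
distribution to the centred normal law with that covariance.

\subsection{Regularity conditions}

\citet{ebrahim2026} describes his regime as fixed dimension with a non-random
$\lambda=o(n)$. His detailed conditions and his proof of Proposition~1 are in a supplement
that we have not seen, so we set out our own conditions for that regime.
\begin{itemize}
\item[(C1)] The quantities $p$, $G$ and $\bb$ are fixed, the covariates are non-random, and
  the $y_i$ are independent Bernoulli variables with means $\pi_i$.
\item[(C2)] The empirical distribution of $\bx_1,\dots,\bx_n$ converges weakly to a law
  $P$, the averages $n^{-1}\sum_i\|\bx_i\|^{3}$ are bounded, and
  $\int\bx\bx^{\top}\,dP$ is positive definite.
\item[(C3)] The distribution function $H$ of $\bx^{\top}\bb$ under $P$ is continuous.
\item[(C4)] The matrix $K$, which may depend on the data, satisfies $\|K\|=o_p(n)$.
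\end{itemize}
Independent draws from a law $P$ with three moments and a non-singular second-moment
matrix satisfy (C2) almost surely, so random designs are covered by conditioning. These
conditions ask less of the design than those of \citet{ebrahimkhattab2026} for the
unpenalized test, who assume four moments and a continuous density for $\bx^{\top}\bb$.
Lemmas~\ref{lem:rate} and~\ref{lem:clt} below show that, with probability tending to one,
$\bbh$ exists and $F$ and $V$ are invertible. All identities refer to that event.

\subsection{The two laws}

We keep the numbering of \citet{ebrahim2026} for the next two statements. Put
\[
  a_n=n^{-1/2}+\|K\bb\|/n .
\]

\begin{proposition}\label{prop:law}
Under \textup{(C1)--(C4)},
\begin{equation}\label{eq:expansion}
  \bbh-\bb=M^{-1}\{X^{\top}(\by-\bpi)-K\bb\}+\bR,\qquad \bR=O_p(a_n^{2}),
\end{equation}
and $\br=A\be+\bmu_K\adist\mathcal N(\bmu_K,\Omega_K)$, where
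\begin{align*}
  \Omega_K&=AWA^{\top}=I_G-UM^{-1}(F+2K)M^{-1}U^{\top},\\
  \bmu_K&=UM^{-1}K\bb+O_p(n^{1/2}a_n^{2}).
\end{align*}
If $\|K\bb\|=o_p(n^{3/4})$, the two remainders are $o_p(n^{-1/2})$ and $o_p(1)$
respectively.
\end{proposition}

\begin{proposition}\label{prop:cancel}
Under \textup{(C1)--(C4)}, $\br-\bmuh=A^{*}\be+O_p(n^{1/2}a_n^{2})$ and
$A^{*}\be\adist\mathcal N(\bzero,\Omega_0)$, where
\[
  \Omega_0=A^{*}WA^{*\top}=I_G-UF^{-1}U^{\top}.
\]
If $\|K\bb\|=o_p(n^{3/4})$, then $\br-\bmuh\adist\mathcal N(\bzero,\Omega_0)$, and the
limit law is the one that $\br$ has under maximum likelihood.
\end{proposition}

The term of order $n^{1/2}a_n^{2}$ in $\bmu_K$ is the second-order remainder that
\citet{ebrahim2026} leaves unspecified in his statement. He writes $o_p(n^{-1/2})$ in
place of $\bR$. Proposition~\ref{prop:sharp} will show that this is true \emph{only} when
$\|K\bb\|=o_p(n^{3/4})$, so nothing is lost by the condition under which we assert it.

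\section{Proof by least squares}\label{sec:proof}

The passage to the limit uses two facts of a standard kind, which we prove in
Section~\ref{sec:lemmas}. The second has nothing to do with penalization.

\begin{lemma}\label{lem:rate}
Under \textup{(C1)}, \textup{(C2)} and \textup{(C4)}, $\bbh$ exists and is unique with
probability tending to one, and $\bd=O_p(a_n)=o_p(1)$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Assume \textup{(C1)--(C3)}. Form $W$ and $C$ from any consistent estimator $\bbh$, and let
$T=(C^{\top},X)$. Then $n^{-1}T^{\top}WT\to\Sigma$ in probability and
$n^{-1/2}T^{\top}\be\to\mathcal N(\bzero,\Sigma)$ in distribution. The constant matrix
$\Sigma$ does not depend on the estimator, and its two diagonal blocks, the limits of
$V/n$ and $F/n$, are positive definite.
\end{lemma}

\subsection{Two fits to one working response}\label{sec:main}

\begin{proof}[Proof of Propositions~\ref{prop:law} and~\ref{prop:cancel}]
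(a) \emph{The identity.} Let $\bz=X\bbh+W^{-1}(\by-\bpih)$ be the working response. The
score equation $X^{\top}(\by-\bpih)=K\bbh$ gives
\begin{equation}\label{eq:normal}
  X^{\top}W\bz=M\bbh=F\bbt .
\end{equation}
Thus $\bbh$ is the weighted ridge fit to $\bz$, and $\bbt$ is the weighted least squares
fit. Also $K\bbt=M\bbt-F\bbt=M(\bbt-\bbh)$, so that $\bmuh=U(\bbt-\bbh)$. Subtracting
$\bmuh$ therefore exchanges one fit for the other:
\begin{equation}\label{eq:key}
  \br=V^{-1/2}CW(\bz-X\bbh)=AW\bz,\qquad
  \br-\bmuh=V^{-1/2}CW(\bz-X\bbt)=A^{*}W\bz .
\end{equation}

(b) \emph{Bias and covariance.} Put $\bq=\bpi-\bpih+WX\bd$, so that
$W\bz=WX\bb+\be+\bq$. We have $AWX=U-UM^{-1}F=UM^{-1}K$ and $A^{*}WX=0$. Hence
\eqref{eq:normal} and \eqref{eq:key} read, still exactly,
\begin{equation}\label{eq:exact}
\begin{gathered}
  \bbh-\bb=M^{-1}\{X^{\top}(\be+\bq)-K\bb\},\\
  \br=UM^{-1}K\bb+A(\be+\bq),\qquad \br-\bmuh=A^{*}(\be+\bq).
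\end{gathered}
\end{equation}
The matrices $A$ and $A^{*}$ are the cases $S=M^{-1}$ and $S=F^{-1}$ of
$A_S=V^{-1/2}C-USX^{\top}$. Multiplying out,
\begin{equation}\label{eq:cov}
  A_SWA_S^{\top}=I_G-U(2S-SFS)U^{\top},
\end{equation}
which gives the stated $\Omega_0$ and, since $2M-F=F+2K$, the stated $\Omega_K$.

(c) \emph{The limit.} In both cases $A_S=n^{-1/2}LT^{\top}$ with
$L=n^{1/2}(V^{-1/2},\,-US)$. By the two lemmas and (C4), the matrices $(V/n)^{-1/2}$,
$n^{-1/2}U$ and $nS$ converge in probability to constants, and hence so does $L$.
Lemma~\ref{lem:clt} and Slutsky's theorem give
$A_S\be\adist\mathcal N(\bzero,A_SWA_S^{\top})$. By Taylor's theorem about
$\bx_i^{\top}\bbh$,
\begin{equation}\label{eq:taylor}
  q_i=\tfrac12\sigma''(\bar\eta_i)(\bx_i^{\top}\bd)^{2}
\end{equation}
for some $\bar\eta_i$ between $\bx_i^{\top}\bb$ and $\bx_i^{\top}\bbh$. As $\sigma''$ is
bounded and $\|\bx_i\|\ge1$, we get
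$T^{\top}\bq=O(\|\bd\|^{2}\sum_i\|\bx_i\|^{3})=O_p(na_n^{2})$. The remainders in
\eqref{eq:exact} are therefore
\[
  \bR=M^{-1}X^{\top}\bq=O_p(a_n^{2}),\qquad A_S\bq=O_p(n^{1/2}a_n^{2}).
\]
If $\|K\bb\|=o_p(n^{3/4})$, then $n^{1/2}a_n^{2}=o_p(1)$. Finally, the limit of $\Omega_0$
is a function of $\Sigma$ alone. It is thus the same as for $K=0$, where $\bbh$ is the
maximum likelihood estimator and $\bmuh=\bzero$.
\end{proof}

For $\|K\bb\|=o_p(n^{3/4})$, the corrected statistic $\|\br-\bmuh\|^{2}$ has the same
weighted chi-squared limit as its maximum likelihood counterpart, by continuous mapping.
The same holds for the second statistic of \citet{ebrahim2026}, which projects the
residuals on the orthogonal polynomials of degrees one to three in the group means of
$\bpih$. The proof of Lemma~\ref{lem:clt} shows that all but $o_p(n)$ records lie in their
population groups. The group means therefore converge to distinct limits free of $K$, and
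for $G\ge4$ the projection converges as well.

The ordering $\Omega_K\succeq\Omega_0$ noted in that paper is the usual optimality of least
squares: the right side of \eqref{eq:cov} equals
$\Omega_0+U(S-F^{-1})F(S-F^{-1})U^{\top}$.

\begin{remark}\label{rem:any}
Since $A^{*}WX=0$, identity \eqref{eq:key} can be written
\[
  \br-\bmuh=A^{*}(\by-\bpih)=\br-UF^{-1}X^{\top}(\by-\bpih).
\]
This is the $C(\alpha)$ form, and $K$ does not appear in it. For any estimator the right
side equals $A^{*}(\be+\bq)$. By step (c) it has the maximum likelihood limit law whenever
$\bd=o_p(n^{-1/4})$, the rate familiar from orthogonal scores \citep{chernozhukov2018}. In
this form the correction applies, at fixed $p$, to every estimator that attains this rate,
whether it comes from a smooth penalty or from the lasso.
\end{remark}

\subsection{The estimation error and the groups}\label{sec:lemmas}

Lemma~\ref{lem:rate} follows from the usual concavity argument, as in
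\citet{fahrmeir1985}.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
By (C2), the matrix $n^{-1}\sum_i\sigma'(\bx_i^{\top}\vb)\bx_i\bx_i^{\top}$ is Lipschitz in
$\vb$, uniformly in $n$, and has a positive definite limit at $\vb=\bb$. So there are
$c,t>0$ such that, for large $n$, it is at least $cI$ whenever $\|\vb-\bb\|\le t$. The
gradient of $\ell_K$ at $\bb$ is $\bs=X^{\top}\be-K\bb$, and
$\|\bs\|=O_p(na_n)=o_p(n)$ because $\mathbb E\|X^{\top}\be\|^{2}=O(n)$. Since $K\succeq0$,
\[
  \ell_K(\bb+\bh)-\ell_K(\bb)\le\|\bs\|\,\|\bh\|-\tfrac12cn\|\bh\|^{2}
  \qquad(\|\bh\|\le t).
\]
With probability tending to one the right side is negative on the sphere $\|\bh\|=t$. The
strictly concave function $\ell_K$ then has a unique maximizer, which lies inside that
sphere. Taking $\bh=\bd$ gives $\|\bd\|\le2\|\bs\|/(cn)$.
\end{proof}

For groups fixed in advance, Lemma~\ref{lem:clt} is essentially Lyapunov's theorem. That
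estimated boundaries do not change the limit is a classical principle
\citep{moore1975,pollard1979}, established for the unpenalized test by
\citet{surjanovic2024}. We check it directly, using one textbook inequality. If
$\bx_1,\dots,\bx_m\in\mathbb R^{d}$ are fixed and $e_1,\dots,e_m$ are independent with mean
zero and $|e_i|\le1$, then
\begin{equation}\label{eq:max}
  \mathbb E\max_{\bv\in\mathbb R^{d}}
  \Bigl|\sum_{i:\,\bx_i^{\top}\bv\le0}e_i\Bigr|\le c_d\,m^{1/2},
\end{equation}
where $c_d$ depends only on $d$. This is Dudley's bound for the Vapnik--Chervonenkis class
of half-spaces \citep[Corollary~2.2.8 and Theorem~2.6.4]{vdvw1996}.

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Define $C_0$ as $C$ was defined, with $H(\bx_i^{\top}\bb)$ in place of
$\hat H(\bx_i^{\top}\bbh)$ and the value zero assigned to the first group. Put
$T_0=(C_0^{\top},X)$ and $W_0=\var(\be)$; these are non-random. Under $P$ the variable
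$H(\bx^{\top}\bb)$ is uniform, so each population group has probability $1/G$ and the
boundaries have probability zero. By (C2), whose moment bound gives uniform integrability,
$n^{-1}T_0^{\top}W_0T_0$ converges to a matrix $\Sigma$ with positive definite diagonal
blocks. Lyapunov's theorem gives $n^{-1/2}T_0^{\top}\be\to\mathcal N(\bzero,\Sigma)$.

It remains to replace $C_0$ and $W_0$ by $C$ and $W$. Fix $t>0$, and let $B$ be the
non-random set of records for which $\|\bx_i\|\ge1/t$ or
$|H(\bx_i^{\top}\bb)-g/G|\le t$ for some $0<g<G$. These conditions define a closed set of
covariate values, so
\begin{equation}\label{eq:few}
  \limsup_{n}|B|/n\le P(\|\bx\|\ge1/t)+2Gt .
\end{equation}
Since $n^{-1}\sum_i|\bx_i^{\top}\bd|=o_p(1)$, the function $\hat H$ converges weakly to $H$
in probability, and uniformly because $H$ is continuous. As $H$ is also uniformly
continuous, $\hat H(\bx_i^{\top}\bbh)-H(\bx_i^{\top}\bb)=o_p(1)$ uniformly over
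$\|\bx_i\|<1/t$. With probability tending to one, then, $C$ and $C_0$ agree on every record
outside $B$.

On that event, the bound $|W_{ii}-W_{0,ii}|\le\|\bx_i\|\,\|\bd\|$ and the Cauchy--Schwarz
inequality give
\[
  n^{-1}\|T^{\top}WT-T_0^{\top}W_0T_0\|\le c\{\|\bd\|+(|B|/n)^{1/2}\},
\]
with $c$ free of $n$ and $t$. Moreover, because $\bx_i$ contains the intercept, each group
of either partition is a difference of two nested sets of the form
$\{i:\bx_i^{\top}\bv\le0\}$. On the same event, each coordinate of $n^{-1/2}(C-C_0)\be$ is
therefore at most
\[
  4n^{-1/2}\max_{\bv}\Bigl|\sum_{i\in B:\,\bx_i^{\top}\bv\le0}e_i\Bigr|
\]
in absolute value. By \eqref{eq:max} this bound has mean at most
$4c_{p+1}(|B|/n)^{1/2}$. Letting $n\to\infty$ and then $t\to0$, we see from \eqref{eq:few}
that both differences are $o_p(1)$.
\end{proof}

Our definition of the groups keeps tied records together, but the proof also allows ties
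to be broken by record number. The scaled ranks then differ from the values of $\hat H$ by
at most its largest jump, which is $o_p(1)$, and \eqref{eq:max} is applied to the points
$(\bx_i,i)$.

\section{Negligible and non-negligible remainders}\label{sec:range}

The proof of the two laws is now complete. Because it gives the remainder explicitly, it
also lets us show that the exponent $3/4$ cannot be improved in \eqref{eq:expansion} for
any design satisfying our conditions.

\begin{proposition}\label{prop:sharp}
Under \textup{(C1)--(C4)}, the remainder $\bR$ in \eqref{eq:expansion} is $o_p(n^{-1/2})$
if and only if $\|K\bb\|=o_p(n^{3/4})$. For a non-random ridge penalty, this condition is
$\lambda=o(n^{3/4})$.
\end{proposition}

The reason is that the logistic curve is convex to the left of zero and concave to the
right. Once weighted by the linear predictor, the terms \eqref{eq:taylor} all have the same
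sign to leading order.

\begin{proof}
Sufficiency is part of Proposition~\ref{prop:law}. For necessity, put
$\eta_i=\bx_i^{\top}\bb$ and $\varphi(t)=-t\sigma''(t)=t\sigma'(t)\{2\sigma(t)-1\}$. This
function is bounded, Lipschitz, and positive for $t\ne0$. Since $\sigma''$ is bounded,
$-\eta_i\sigma''(\bar\eta_i)=\varphi(\eta_i)+O(|\bx_i^{\top}\bd|)$ uniformly in $i$. By
\eqref{eq:taylor}, (C2) and Lemma~\ref{lem:rate},
\[
  -2\bb^{\top}M\bR=-2\sum_i\eta_iq_i=n\,\bd^{\top}\{Q+o_p(1)\}\bd,
  \qquad Q=\int\varphi(\bx^{\top}\bb)\,\bx\bx^{\top}\,dP .
\]
Condition (C3) gives $P(\bx^{\top}\bb=0)=0$, so $Q$ is positive definite. As $M=O_p(n)$,
it follows that $\|\bd\|^{2}=O_p(\|\bR\|)$. If $\bR=o_p(n^{-1/2})$, then
$\bd=o_p(n^{-1/4})$, and \eqref{eq:expansion} gives
\[
  K\bb=X^{\top}\be+M(\bR-\bd)=o_p(n^{3/4}).
\]
For ridge, $\|K\bb\|=\lambda\|D\bb\|$, and $D\bb\ne\bzero$ by (C3).
\end{proof}

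So $\lambda=o(n)$ alone does not justify a remainder $o_p(n^{-1/2})$. For penalties from
order $n^{3/4}$ up to $o(n)$, Propositions~\ref{prop:law} and~\ref{prop:cancel} still give
the first-order terms, their covariances and their normal limits. In that range the random
remainders $A\bq$ and $A^{*}\bq$ have to be kept, and we do not claim that the corrected
test holds its level.

\section{Discussion}\label{sec:disc}

The corrected residuals have the maximum likelihood covariance because, like the maximum
likelihood residuals, they come from an unpenalized least squares fit to a working
response. The penalty only selects the point at which the logistic curve is linearized and
the groups are formed.

Three limits of the argument should be kept in view.

(a) The identities \eqref{eq:key} and \eqref{eq:exact} hold in any dimension and for any
penalty, provided that the fit exists and $F$ and $V$ are invertible. The limit laws, like
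those of \citet{ebrahim2026}, are for fixed $p$. They do not account for his bootstrap
procedure when $p$ is proportional to $n$, which he supports by simulation.

(b) Since the proof never conditions on $K$, choosing $\lambda$ from the data leaves the
corrected limit law unchanged as long as $\lambda=o_p(n^{3/4})$. Whether a particular
cross-validation rule stays within that range has to be checked separately.

(c) We have dealt only with the null distribution. The attenuation law of
\citet{ebrahim2026}, which concerns power, is independent of the results proved here.

\end{document}
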